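# A Short Proof of Linear Convergence for Event-Triggered Gradient Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the convergence theorem of Gao, Deng, Li and Li for the event-triggered DIGing algorithm. The theorem concerns smooth, strongly convex local costs on a fixed, connected, undirected graph. It asserts an explicit linear rate when the step size, the consensus gain and the triggering parameters lie in explicit ranges. We prove it with the same ranges and the same rate, for every number $N\ge2$ of agents. The proof is an induction on time that applies one consensus estimate twice. Apart from elementary linear algebra, it quotes only the contraction property of a gradient step. It also covers triggering parameters near their upper limit, where the original argument does not apply.**

***Index Terms*—Distributed optimization, gradient tracking, event-triggered communication, linear convergence.**

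## I. Introduction

In distributed estimation, control and learning, a network of agents often has to minimize an average of private cost functions by exchanging messages with neighbors. Distributed gradient descent [1] is the basic method, but with a constant step size it generally reaches only a neighborhood of the minimizer. EXTRA [2] and the gradient tracking methods [3]–[5] remove this bias. For smooth, strongly convex costs, Nedić, Olshevsky and Shi [4] proved linear convergence of the tracking method DIGing by a small gain theorem, and Qu and Li [5] did so by a system of three linear inequalities. Tian, Chai and Xu [6] recently determined its optimal worst-case rate. In all these results, the agents communicate at every iteration.

Event-triggered schemes [7], [8] send a message only when the previous one has become too inaccurate. They have been combined with gradient tracking using time-decaying thresholds [9], in continuous time [10], and with momentum [11]. Gao, Deng, Li and Li [12] proposed a time-invariant threshold for DIGing, computed from the latest broadcasts. Their Theorem 1 gives a linear rate that does not depend on the triggering parameters, provided these lie in a stated interval.

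The proof in [12], which is the only one known to us, rests on seven lemmas. It imports the small gain theorem and an analysis of inexact gradient descent from [4], tunes two free parameters, and then studies when an interval of step sizes is nonempty. It also drops the triggering terms at one point, and so does not establish the theorem on the whole stated range (see Remark 2).

The aim of this paper is to prove that theorem in full by a shorter route. Both variables of the algorithm obey the same event-triggered consensus recursion, with different inputs. We show that a geometric bound on the input gives a geometric bound on the disagreement. Applying this first to the gradient tracker and then to the solution estimate advances an induction by one time step. For $N\ge3$, the consensus estimate uses only the triangle and Cauchy–Schwarz inequalities. For $N=2$, it also uses the fact that a broadcast value is either refreshed or held, and an example shows that the threshold inequalities alone would not suffice.

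Several ingredients come from earlier work. The splitting into consensus, tracking and optimality errors, and the recursion for the average, follow [5]. Our induction is an elementary form of the feedback loop in [4]. Absorbing the measurement error into the consensus contraction is the idea of [12]. For two agents we use the classical conversion of a sector bound into a gain bound [13]. The contribution here is the consensus estimate (Lemma 3), whose constants are good enough to close the loop directly.

Section II fixes notation, and Section III describes the algorithm. Section IV contains the theorem and its proof. Section V gives the two-agent example, and Section VI concludes.

## II. Preliminaries and Background

### A. Notation

Points of $\mathbb R^p$ and gradients are row vectors. A matrix $v\in\mathbb R^{N\times p}$ has rows $v_i$, average $\bar v=\frac1N\sum_i v_i$ and Frobenius norm $\|v\|$, with inner product $\langle\cdot,\cdot\rangle$. Let $\mathbf 1$ be the all-ones column, $J=\mathbf 1\mathbf 1^T/N$ and $P=I-J$. We measure disagreement by the seminorm $|v|=\|Pv\|$. It satisfies

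$$\|v\|^2=|v|^2+N\|\bar v\|^2,\qquad \sum_{i,j}\|v_i-v_j\|^2=2N|v|^2. \tag{1}$$

The largest singular value of a matrix is denoted by $\sigma_{\max}$.

### B. Graph Theory

The graph $\mathcal G$ is undirected and unweighted, with $N\ge2$ nodes, neighbor sets $\mathcal N_i$, maximum degree $d^*$ and Laplacian $L$. For a gain $0<h<1/d^*$, put

$$W=I-hL,\qquad \delta=\sigma_{\max}(W-J),\qquad \varepsilon=1-\delta,\qquad m=h\,\sigma_{\max}(L).$$

If $\mathcal G$ is connected, the eigenvalues of $L$ on $\mathbf 1^\perp$ lie in $(0,2d^*]$. Those of $hL$ then lie in $(0,2)$, and $\delta$ is their largest distance from $1$. Hence

$$0<\varepsilon\le m\le 2-\varepsilon,\qquad |Wv|\le\delta|v|,\qquad |hLv|\le m|v|. \tag{2}$$

### C. DIGing Algorithm

The agents seek to minimize $f=\frac1N\sum_i f_i$ over $\mathbb R^p$, where $f_i$ is known only to agent $i$. Let $\nabla F(x)$ be the matrix with rows $\nabla f_i(x_i)$. DIGing [4] keeps solution estimates $x(t)$ and gradient trackers $y(t)$. From any $x(0)$ and $y(0)=\nabla F(x(0))$, it iterates

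$$x(t+1)=Wx(t)-\alpha y(t),\qquad y(t+1)=Wy(t)+\nabla F(x(t+1))-\nabla F(x(t)).$$

## III. Problem Statement and Algorithm

### A. Event-Triggered DIGing

Let $\tilde x_i(t)$ and $\tilde y_i(t)$ be the values last broadcast by agent $i$, up to and including time $t$. All agents broadcast at $t=0$. At each $t\ge1$, agent $i$ either *broadcasts*, which sets $(\tilde x_i(t),\tilde y_i(t))=(x_i(t),y_i(t))$, or is *silent*, which keeps the pair from time $t-1$. The algorithm of [12] starts as DIGing does and iterates

$$\begin{aligned}
x(t+1)&=x(t)-hL\tilde x(t)-\alpha y(t),\\
y(t+1)&=y(t)-hL\tilde y(t)+\nabla F(x(t+1))-\nabla F(x(t)).
\end{aligned} \tag{3}$$

### B. The Event-Triggering Condition

Under the rule of [12], agent $i$ is silent at time $t$ only if

$$\begin{aligned}
\|\tilde x_i(t)-x_i(t)\|^2&\le\gamma_1h\sum_{j\in\mathcal N_i}\|\tilde x_j(\tau)-\tilde x_i(\tau)\|^2,\\
\|\tilde y_i(t)-y_i(t)\|^2&\le\gamma_2h\sum_{j\in\mathcal N_i}\|\tilde y_j(\tau)-\tilde y_i(\tau)\|^2.
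\end{aligned} \tag{4}$$

Algorithm 1 of [12] runs this test before the messages of time $t$ arrive, so that $\tau=t-1$. The analysis in [12] takes $\tau=t$. We cover both conventions: $\tau\in\{t-1,t\}$ is arbitrary but common to all agents. For an agent that broadcasts, the left sides of (4) vanish. Thus (4) holds for every agent at every $t\ge1$.

## IV. Main Results

We work under the hypotheses of [12, Theorem 1].

*Assumption 1 (Connectivity):* The graph $\mathcal G$ is connected.

*Assumption 2 (Smoothness):* Each $f_i$ has an $\ell_i$-Lipschitz gradient. Put $\hat\ell=\max_i\ell_i$.

*Assumption 3 (Strong Convexity):* Each $f_i$ is $\mu_i$-strongly convex with $\mu_i>0$. Put $\bar\mu=\frac1N\sum_i\mu_i$.

*Assumption 4 (Parameters):* Let $Q=\hat\ell/\bar\mu$, $\kappa=3Q(1+2\sqrt{NQ})$ and $\vartheta=\varepsilon^2/m^2$. The parameters satisfy

$$0<h<\frac1{d^*},\qquad 0<\alpha<\frac{1.5(1-\delta)^2}{\bar\mu\kappa},\qquad 0<\gamma_1,\gamma_2<\frac{\vartheta}{4N^2h(1+\vartheta)}. \tag{5}$$

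The function $f$ is then $\bar\mu$-strongly convex and $\hat\ell$-smooth. In particular $Q\ge1$, and $f$ has a unique minimizer $x^*$. The rate to be proved is

$$\lambda=\max\left\{\sqrt{1-\frac{\alpha\bar\mu}{1.5}},\ \sqrt{\frac{\alpha\bar\mu\kappa}{1.5}}+\delta\right\}, \tag{6}$$

and $\lambda<1$ by (5). We use the abbreviations

$$g=\lambda-\delta,\qquad a=\alpha\hat\ell,\qquad c=\frac{\varepsilon}{\sqrt{2N(m^2+\varepsilon^2)}},\qquad
(\theta,\beta)=\begin{cases}(\frac12,\frac12),&N\ge3,\\[2pt] (\frac23,\frac{11}{20}),&N=2.\end{cases}$$

Note that $0<g\le\min\{\lambda,\varepsilon\}\le1$, and that $c^2\le1/8$ by (2). The last condition in (5) says exactly that $0<2Nh\gamma_k<c^2$ for $k=1,2$.

The first lemma is a textbook fact. The second is arithmetic on (6).

*Lemma 1 (Gradient Step):* [5, Lemma 10] If $f$ is $\bar\mu$-strongly convex and $\hat\ell$-smooth with minimizer $x^*$, and $0<\alpha\le1/\hat\ell$, then for all $\xi\in\mathbb R^p$,

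$$\|\xi-\alpha\nabla f(\xi)-x^*\|\le(1-\alpha\bar\mu)\|\xi-x^*\|.$$

*Lemma 2 (Constants):* Under Assumptions 1–4:

- (a) $\lambda^2\ge1-g/11$ and $\lambda\ge1-\alpha\bar\mu/2$;
- (b) $c(m+\theta g)\le\theta\lambda g$;
- (c) $a\sqrt{4+9a^2Q^2}\le\beta^2g^2$.

*Proof:* The two terms in (6) give

$$\kappa(1-\lambda^2)\le\tfrac23\kappa\alpha\bar\mu=2a\big(1+2\sqrt{NQ}\big)\le g^2. \tag{7}$$

(a) Since $\kappa\ge3+6\sqrt2>11$, we have $1-\lambda^2\le g^2/11\le g/11$. In particular $\lambda>1/3$, so $1-\lambda\le\frac34(1-\lambda^2)\le\alpha\bar\mu/2$.

(b) Using $g\le\lambda$ twice, we get $\varepsilon-\lambda g=(1-\lambda)(1+g)\le1-\lambda^2\le\lambda g/11$. Thus $\frac{11}{12}\varepsilon\le\lambda g$. By $g\le\varepsilon$ and the Cauchy–Schwarz inequality,

$$c(m+\theta g)\le\theta\varepsilon\sqrt{\frac{1+\theta^{-2}}{2N}}\le\theta\varepsilon\sqrt{\frac56}\le\frac{11}{12}\theta\varepsilon\le\theta\lambda g.$$

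(c) By (7), $2a\le g^2/(1+2\sqrt N)$ and $a^2Q\le g^4/(16N)\le g^2/(16N)$. Therefore

$$\frac{a^2(4+9a^2Q^2)}{g^4}\le\frac1{(1+2\sqrt N)^2}+\Big(\frac3{16N}\Big)^2.$$

For $N\ge3$, the right side is less than $\frac1{19}+\frac1{256}<\frac1{16}=\beta^4$. For $N=2$, it is less than $\frac1{14}+\frac9{1024}<0.09<\beta^4$. □

The next lemma is the only place where the triggering rule is used.

*Lemma 3 (Event-Triggered Consensus):* Let Assumptions 1–4 hold. Let $v$ stand for $x$ or $y$, and write its update in (3) as

$$v(t+1)=v(t)-hL\tilde v(t)+w(t).$$

If $|v(0)|\le C$ and $|w(t)|\le\beta gC\lambda^t$ for $0\le t<T$, then $|v(t)|\le C\lambda^t$ for $0\le t\le T$.

*Proof:* Put $e=\tilde v-v$, and let $\gamma$ be the triggering parameter of $v$. Summing (4) over the agents and using (1) gives

$$|e(t)|\le\sqrt{2Nh\gamma}\,|\tilde v(\tau)|\le c\,|\tilde v(\tau)|,\qquad t\ge1. \tag{8}$$

Put $D=\theta gC/m$, so that $c(C+D)\le\lambda D$ by Lemma 2(b). We prove by induction on $t\le T$ that

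$$|v(t)|\le C\lambda^t,\qquad |e(t)|\le D\lambda^t. \tag{9}$$

Both bounds hold at $t=0$, since $e(0)=0$.

At a time $t\ge1$, the second bound follows from the first and from (9) at time $t-1$. Indeed, if $\tau=t-1$, then (8) gives $|e(t)|\le c(C+D)\lambda^{t-1}\le D\lambda^t$. If $\tau=t$, it gives $(1-c)|e(t)|\le cC\lambda^t\le(1-c)D\lambda^t$.

It remains to deduce $|v(t+1)|\le C\lambda^{t+1}$ from (9) up to a time $t<T$. Since $v(t+1)=Wv(t)-hLe(t)+w(t)$, we have by (2)

$$|v(t+1)|\le(\delta+\beta g)C\lambda^t+m|e(t)|.$$

As $\lambda=\delta+g$, the step is complete whenever

$$m|e(t)|\le(1-\beta)gC\lambda^t. \tag{10}$$

*Case 1: $N\ge3$.* Here $1-\beta=\theta$, so (10) is the second bound in (9).

*Case 2: $N=2$, and some agent broadcasts at time $t$.* If $t=0$, then (10) is trivial. Otherwise, suppose by symmetry that $e_2(t)=0$. Then (1) and (4) give

$$|e(t)|^2=\tfrac12\|e_1(t)\|^2\le h\gamma|\tilde v(\tau)|^2\le\tfrac14c^2|\tilde v(\tau)|^2.$$

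Hence $|e(t)|\le\frac c2(C+D)\lambda^{t-1}\le\frac12D\lambda^t$. This gives (10), because $\theta/2<1-\beta$.

*Case 3: $N=2$, and both agents are silent at time $t$.* Now $t\ge1$ and $\tilde v(t)=\tilde v(t-1)$, and we compare two consecutive updates directly. For two agents, $hL=mP$. With $z=Pv(t)$ and $u=mP\tilde v(t)$, the updates read

$$z+u=P\big(v(t-1)+w(t-1)\big),\qquad z-u=P\big(v(t+1)-w(t)\big). \tag{11}$$

By (8), $\|z-u/m\|\le c\|u/m\|$. Thus $z$ lies in the ball whose diameter is the segment from $\frac{1-c}mu$ to $\frac{1+c}mu$. Put $k=8/(5g)$. We have $c<3/8$, and $g\le m\le2-g\le1/g$ by (2). So this segment is contained in the segment from $u/k$ to $ku$, and $z$ also lies in the ball with that larger diameter. In other words,

$$0\ge4k\,\langle z-u/k,\ z-ku\rangle=(k+1)^2\|z-u\|^2-(k-1)^2\|z+u\|^2.$$

Hence $\|z-u\|\le\rho\|z+u\|$, where $\rho=\frac{k-1}{k+1}=\frac{8-5g}{8+5g}$. By (11) and $\lambda\le1$,

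$$|v(t+1)|\le\big[\rho(1+\beta g)+\beta g\big]C\lambda^{t-1}=\Big[1-\frac{1.2\,g}{8+5g}\Big]C\lambda^{t-1}.$$

The last bracket is at most $1-g/11$, which is at most $\lambda^2$ by Lemma 2(a). □

*Remark 1.* Cases 2 and 3 concern only networks of two agents. For $N\ge3$, the proof ends with Case 1 and uses nothing about the broadcast values except (4) and their initialization.

We can now prove [12, Theorem 1], with an explicit constant.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\lambda<1$ be given by (6). For every $x(0)$, with $y(0)=\nabla F(x(0))$, the iterates of (3) under the triggering condition (4) satisfy*

$$\|x(t)-\mathbf 1x^*\|\le(1+2Q)\,C\lambda^t\qquad\text{for all }t\ge0,$$

*where*

$$C=\max\left\{|x(0)|,\ \frac{\alpha|y(0)|}{\beta g},\ \frac{\sqrt N\,\|\bar x(0)-x^*\|}{2Q}\right\}.$$

*Proof:* Put $r(t)=\sqrt N\|\bar x(t)-x^*\|$. Since $\mathbf 1^TL=0$ and $y(0)=\nabla F(x(0))$, averaging (3) gives

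$$\bar x(t+1)=\bar x(t)-\alpha\bar y(t),\qquad \bar y(t)=\frac1N\sum_i\nabla f_i(x_i(t)).$$

By smoothness, $\sqrt N\|\bar y(t)-\nabla f(\bar x(t))\|\le\hat\ell|x(t)|$ and $\sqrt N\|\nabla f(\bar x(t))\|\le\hat\ell r(t)$. Lemma 1 applies because $a<1$ by (7). We obtain

$$r(t+1)\le(1-\alpha\bar\mu)r(t)+a|x(t)|, \tag{12}$$

$$\sqrt N\|\bar x(t+1)-\bar x(t)\|\le a\big(r(t)+|x(t)|\big). \tag{13}$$

We show by induction on $T$ that

$$|x(t)|\le C\lambda^t\qquad\text{for }0\le t\le T. \tag{14}$$

This is true for $T=0$. Suppose that it holds for some $T$.

First, $r(0)\le2QC$, and Lemma 2(a) gives $2Q(1-\alpha\bar\mu)+a=2Q(1-\alpha\bar\mu/2)\le2Q\lambda$. Iterating (12) therefore yields

$$r(t)\le2QC\lambda^t\qquad\text{for }0\le t\le T. \tag{15}$$

Next, let $t<T$. By (14), $|x(t+1)-x(t)|\le2C\lambda^t$. By (13)–(15) and $Q\ge1$, $\sqrt N\|\bar x(t+1)-\bar x(t)\|\le3aQC\lambda^t$. Combining these through (1) and applying Lemma 2(c), we get

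$$\big|\nabla F(x(t+1))-\nabla F(x(t))\big|\le\hat\ell\sqrt{4+9a^2Q^2}\;C\lambda^t\le\beta g\cdot\frac{\beta gC}{\alpha}\,\lambda^t.$$

Also $|y(0)|\le\beta gC/\alpha$. Lemma 3, applied to $y$ with the constant $\beta gC/\alpha$, gives

$$|\alpha y(t)|\le\beta gC\lambda^t\qquad\text{for }0\le t\le T.$$

This is the hypothesis of Lemma 3 for $x$, with $T+1$ in place of $T$. Hence (14) holds for $T+1$.

Thus (14) and (15) hold for all $t$, and $\|x(t)-\mathbf 1x^*\|\le|x(t)|+r(t)\le(1+2Q)C\lambda^t$. □

*Remark 2.* Lemmas 5 and 6 of [12] require $\lambda>\delta+m\beta_k$ for $k=1,2$, where $\beta_k^2=4N^2h\gamma_k/(1-4N^2h\gamma_k)$. As $\gamma_k$ approaches its upper limit in (5), $\delta+m\beta_k$ tends to $1$, so the rate (6) violates this requirement. The terms $m\beta_k$ appear in inequality (29) of [12] but are absent from inequality (31), which is deduced from it. Theorem 1 shows that the stated conclusion is nevertheless correct. The room needed comes from (8), where the errors are summed over the agents before they are bounded. This saves a factor $\sqrt{2N}$ over the corresponding step in [12].

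*Remark 3.* Assumption 3 was used only through the $\bar\mu$-strong convexity of the average $f$. The theorem therefore remains true under that weaker hypothesis, even if some $f_i$ are not convex. Broadcasts beyond those forced by the triggering rule are also allowed.

## V. A Two-Agent Example

The following example explains why Lemma 3 treats $N=2$ separately. Take $p=1$ and

$$f_1(\xi)=\tfrac12(\xi+5)^2,\quad f_2(\xi)=\tfrac12(\xi-5)^2,\quad h=\tfrac12,\quad\alpha=\tfrac18,\quad\gamma_1=\gamma_2=0.06.$$

Then $x^*=0$, $hL=P$, $\delta=0$, $\vartheta=1$ and $\kappa=3+6\sqrt2$, so Assumptions 1–4 hold. Let $s=(1,-1)^T$. Start from $\tilde x(0)=x(0)=3s$ and $\tilde y(0)=y(0)=8s$, and for $t\ge1$ set

$$x(t)=(-1)^ts,\qquad y(t)=4x(t),\qquad \tilde x(t)=\tfrac32x(t),\qquad \tilde y(t)=\tfrac32y(t).$$

Direct substitution shows that these sequences satisfy (3). They also satisfy (4) for either choice of $\tau$: the two sides of the first inequality are $0.25$ and at least $0.27$, and those of the second are $4$ and at least $4.32$. Yet $x(t)$ does not converge.

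These sequences are not a run of the algorithm, because the values $\tilde x_i(t)$ are neither refreshed nor held. They show that for two agents the theorem cannot be deduced from (3), (4) and the initialization alone. Cases 2 and 3 of Lemma 3 supply the missing information.

## VI. Conclusion

We proved the linear convergence theorem of [12] for event-triggered DIGing with smooth, strongly convex costs on a connected undirected graph. The proof keeps the rate (6) on the whole parameter range (5), under both timing conventions for the triggering test. It consists of one consensus estimate and one induction on time.
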